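# The Number of Markov Equivalence Classes with a Given Skeleton: A Product Formula and Matching Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many Markov equivalence classes of DAGs have a given skeleton? We answer this question for every graph, up to a constant factor per vertex. The number is $e^{-O(n)}\prod_v(1+r_v)$, where $r_v$ counts the neighbors of $v$ whose closed neighborhood differs from that of $v$. This linear-time estimate is optimal up to the constant in the exponent: for some $\varepsilon>0$, approximation within a factor $e^{\varepsilon n}$ is NP-hard, both for chordal skeletons and for skeletons of bounded degree. Exact counting is #P-complete, and efficient almost uniform sampling is impossible unless NP = RP. The formula extends to interventional equivalence classes.

## 1 Introduction

Directed acyclic graphs (DAGs) are the standard language for causal hypotheses. Conditional independence data determine such a graph only up to its Markov equivalence class (MEC), which is specified by a skeleton and a set of v-structures (Verma and Pearl, 1990). Constraint-based discovery follows this description: it learns the skeleton first and then selects one of the classes on that skeleton.

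Two numbers govern this process. The *size* of a class measures what the data cannot reveal. Wienöbst, Bannach and Liśkiewicz (2023) showed that it can be computed in polynomial time, and that the members of a class can be sampled uniformly. The *number* of classes on a skeleton measures what the data can still reveal once the adjacencies are known. It is the size of the search space of the orientation phase, and the normalizing constant of the prior that gives equal weight to all distinguishable models.

Much less is known about the second number (Table 1). Gillispie and Perlman (2002) computed it by exhaustive search for up to ten vertices. Radhakrishnan, Solus and Uhler (2017, 2018) studied its dependence on the skeleton. They proved that maximizing the number of v-structures is NP-hard and gave tight bounds for trees. Sharma (2024a,b) developed parameterized algorithms and asked whether the general problem is polynomial-time solvable or hard. The number of *DAGs* on a skeleton has recently been shown to admit a fully polynomial randomized approximation scheme (Preprint, 2026a; see also Preprint, 2026b). Since both the total number of DAGs and the size of each class are accessible, one might expect the number of classes to be accessible too.

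**Table 1.** Results on the number of MECs with a given $n$-vertex skeleton.

| | Skeletons | Result |
|---|---|---|
| Gillispie and Perlman (2002) | $n\le 10$ | Enumeration |
| Radhakrishnan et al. (2018) | Trees | Formulas for subclasses, tight bounds |
| Sharma (2024a,b) | Bounded treewidth and degree; trees | Exact polynomial-time algorithms |
| This work | All | Product formula within $e^{O(n)}$ |
| This work | Chordal; bounded degree | NP-hard within $e^{\varepsilon n}$ |

### Our Contributions

Write $\#\mathrm{MEC}(G)$ for the number of MECs with skeleton $G$. Two vertices are *twins* if they have the same closed neighborhood. Let $r_v$ be the number of neighbors of $v$ that are not twins of $v$, and put

$$\Phi(G)=\prod_{v\in V}(1+r_v).$$

**Theorem 1 (Main).** *Every graph $G$ on $n$ vertices satisfies*

$$e^{-20n}\,\Phi(G)\le\#\mathrm{MEC}(G)\le\Phi(G).$$

Twin classes can be found by partition refinement, so $\Phi(G)$ can be evaluated with $O(|V|+|E|)$ operations.

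For illustration, consider three skeletons that each carry $n!\,e^{-O(n)}$ DAGs. The complete graph has one class and $\Phi=1$. Deleting one edge gives $2^{n-2}$ classes and $\Phi=3^{n-2}(n-1)^2$. Deleting a perfect matching gives $\Phi=(n-1)^n$, and hence $n!\,e^{-O(n)}$ classes. The theorem says that twins account for all differences of this magnitude. In particular, vertices that are only *almost* twins have no such effect.

No efficient algorithm can improve the order of the error.

**Theorem 2.** *Computing $\#\mathrm{MEC}(G)$ is #P-complete, even for chordal $G$. Moreover, there are constants $\varepsilon>0$ and $d$ such that approximating it within a factor $e^{\varepsilon n}$ is NP-hard for chordal graphs, and also for graphs of maximum degree at most $d$.*

**Theorem 3.** *Unless NP = RP, neither of these graph classes admits a polynomial-time algorithm that samples an MEC with the given skeleton from a distribution within total variation distance $1/2$ of the uniform one.*

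Thus, unless P = NP, the best polynomial-time approximation factor is $e^{\Theta(n)}$.

After the preliminaries in Section 2, we give two applications in Section 3. Section 4 proves the product formula, and Section 5 proves Theorems 2 and 3. Section 6 treats the case in which only a supergraph of the skeleton is known. We conclude in Section 7 and collect the remaining proofs in Section 8.

## 2 Preliminaries

Graphs are finite and simple. For a graph $G=(V,E)$ we write $n=|V|$, $d_v$ for the degree of $v$, $N_G(v)$ for its neighborhood, and $N[v]=N_G(v)\cup\{v\}$. The induced subgraphs on $B$ and on $V\setminus B$ are $G[B]$ and $G-B$. We denote the number of acyclic orientations of $G$ by $\#\mathrm{AO}(G)$. A linear ordering of $V$ *represents* the orientation in which all edges point forward.

A *v-structure* is an induced subgraph $a\to b\leftarrow c$. Two DAGs are Markov equivalent exactly when their skeletons and their v-structures coincide (Verma and Pearl, 1990).

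**Problem 4** ($\#\mathrm{MEC}$).
*Instance:* An undirected graph $G$.
*Result:* The number of Markov equivalence classes of acyclic orientations of $G$.

An approximation of $M$ *within a factor $\alpha$* is a number between $M/\alpha$ and $\alpha M$.

To include interventions, we work with *colored graphs*, in which each vertex has an arbitrary color. Two acyclic orientations of a colored graph are *equivalent* if they have the same v-structures and agree on every edge whose ends have different colors.

Let $\mathcal I$ be a conservative family of intervention targets, meaning that every vertex is missed by some target. Color $v$ with $\{I\in\mathcal I:v\in I\}$. Hauser and Bühlmann (2012, Theorem 10) show that two DAGs are $\mathcal I$-Markov equivalent exactly when they are Markov equivalent and, for each $I\in\mathcal I$, still have equal skeletons after all edges pointing into vertices of $I$ are deleted. The last condition says that they agree on the edges with exactly one end in $I$. So $\mathcal I$-Markov equivalence is equivalence in this colored graph.

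In a colored graph, twins must also have the same color. We write $T_v$ for the twin class of $v$, including $v$, and define $\#\mathrm{MEC}$, $r_v$ and $\Phi$ accordingly. Theorem 1 is the one-color case of the following statement.

**Theorem 5.** *Every colored graph satisfies $e^{-20n}\Phi(G)\le\#\mathrm{MEC}(G)\le\Phi(G)$.*

We use one classical estimate. The upper bound appears in Manber and Tompa (1984), and the lower bound is due to Goddard et al. (1993); see also Kahale and Schulman (1996). Section 8 recalls the short proof.

**Lemma 6.** *For a graph $F$ on $n$ vertices, let $\Psi(F)=\sum_v\ln(1+\deg_F v)$. Then*

$$\Psi(F)-n\le\ln\#\mathrm{AO}(F)\le\Psi(F).$$

## 3 Some Applications of the Formula

### 3.1 The Average Size of a Class

A single MEC can have $n!$ members. The next result identifies the skeletons on which the *average* class is superexponentially large. It follows by dividing the bounds of Lemma 6 by those of Theorem 5.

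**Corollary 7.** *For a colored graph $G$, let $R=\prod_v\frac{1+d_v}{1+r_v}$. The average size of its equivalence classes lies between $e^{-n}R$ and $e^{20n}R$.*

Since $1+d_v=r_v+|T_v|$, a vertex contributes a large factor to $R$ only if its twin class is much larger than the rest of its neighborhood. On every twin-free skeleton, however dense, the average class has size $e^{O(n)}$.

### 3.2 How Many Models Do Experiments Separate?

**Corollary 8.** *Let $G$ be a skeleton.*

1. *If every target of a conservative family $\mathcal I$ is a union of twin classes, then the number of $\mathcal I$-MECs on $G$ is at most $e^{20n}\,\#\mathrm{MEC}(G)$, regardless of the number of targets.*
2. *There is a single target $I$ for which the average size of an $\{\emptyset,I\}$-MEC on $G$ is at most $(2e^{20})^n$.*

*Proof.* In the first case the coloring leaves $\Phi$ unchanged, so Theorem 5 gives the claim. In the second, let $I$ contain $\lfloor|T|/2\rfloor$ vertices of each twin class $T$. In the resulting colored graph, $|T_v|\le(d_v+2)/2$. Hence $1+r_v=d_v+2-|T_v|\ge(1+d_v)/2$, and Corollary 7 applies with $R\le2^n$. ∎

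## 4 The Product Formula

Throughout this section, $G$ is a colored graph.

### 4.1 Further Definitions and the Upper Bound

Let $H=H(G)$ be obtained from $G$ by deleting all edges between twins. The degree of $v$ in $H$ is $r_v$, so $\ln\Phi(G)=\Psi(H)$.

**Definition 9.** A *witness* of an edge $uv$ is a vertex $x\notin\{u,v\}$ that is adjacent in $G$ to exactly one of $u$ and $v$.

An edge belongs to $H$ exactly when it has a witness or its ends have different colors. An edge outside $H$ is therefore monochromatic and lies in no v-structure. It follows that the class of an acyclic orientation is determined by its restriction to $H$. By Lemma 6,

$$\#\mathrm{MEC}(G)\le\#\mathrm{AO}(H)\le\Phi(G).\tag{1}$$

### 4.2 Basics of the Lower Bound

The direction of an edge can be read from the class if one of its witnesses comes early.

**Lemma 10.** *Let $x$ be a witness of $uv$. If the edge between $x$ and $\{u,v\}$ points away from $x$ in two equivalent orientations, then they agree on $uv$.*

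*Proof.* Say $x\to v$ in both. In each of them, $u\to v$ holds exactly when $x\to v\leftarrow u$ is a v-structure. ∎

We use two ways of placing witnesses early. For a *level function* $\ell:V\to\{1,2,\dots\}$, let $H_\ell$ be the spanning subgraph of $H$ consisting of those edges $uv$ with $\ell(u)=\ell(v)$ that are bichromatic or have a witness $x$ with $\ell(x)>\ell(v)$.

**Lemma 11.**

1. *For every level function, $\#\mathrm{MEC}(G)\ge\#\mathrm{AO}(H_\ell)$.*
2. *If $B\subseteq V$ and every edge of $H[B]$ has a witness outside $B$, then $\#\mathrm{MEC}(G)\ge\#\mathrm{MEC}(G-B)\cdot\#\mathrm{AO}(H[B])$.*

*Proof.* For each acyclic orientation of $H_\ell$, list the levels in decreasing order and list each level in a topological order. If two such lists represent equivalent orientations of $G$, then they agree on $H_\ell$. For bichromatic edges this holds by definition, and for the others by Lemma 10. This proves the first claim.

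For the second, choose one representing ordering for each class of $G-B$ and one topological ordering for each acyclic orientation of $H[B]$. Concatenate them in all possible ways, with $B$ last. Equivalent results restrict to equivalent orientations of $G-B$, and they agree on $H[B]$ by Lemma 10. Hence different pairs of choices give different classes. ∎

Independent random levels work when the edges at a vertex have many different witnesses. They can fail otherwise. Take a large clique and one more vertex $x$ adjacent to half of it. The order of the clique vertices that precede $x$ is invisible, which costs $\Theta(n\log n)$ in the expected logarithm. The remedy here is to move a constant fraction of the clique to the end, using the second part of Lemma 11. We show that this remedy is available whenever witnesses are too concentrated.

### 4.3 Reducible Graphs

**Definition 12.** The graph $G$ is *reducible* if there are a set $X\subseteq V$ and a twin class $C$ of $G-X$ such that $|X|^2\le|C|$ and, for every $b\in C$,

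$$g_b:=|C\setminus T_b|\ \ge\ \max\{r_b/2,\ 2|X|+6\}.$$

Here $T_b$ and $r_b$ refer to $G$. Since $C$ is a clique, $g_b$ is the degree of $b$ in $H[C]$.

**Lemma 13.** *If $G$ is reducible, there is a nonempty set $B\subseteq V$ such that*

1. *$H(G-B)=H-B$;*
2. *every edge of $H[B]$ has a witness outside $B$;*
3. *$\Psi(H-B)+\Psi(H[B])\ge\Psi(H)-16|B|$.*

*Proof.* Let $X$ and $C$ be as in Definition 12. For $y\notin X$, the set $N[y]\cap C$ is either $C$ or empty. So there are at most $|X|+2$ distinct sets $N[y]\cap C$ with $y\in V$.

There is a set $K\subseteq C$ with $|K|\le|X|+1$ on which these sets remain distinct. This is the argument of Bondy (1972): while two of the sets agree on $K$, add an element on which they differ. Each step increases the number of distinct intersections with $K$.

List $C\setminus K$ so that twins of $G$ are consecutive, and let $B$ consist of the vertices in even positions. Since $|C|\ge2|X|+6$,

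$$|C|/4\le|B|\le|C|/2.\tag{2}$$

For $b\in C$, the set $(C\setminus K)\setminus T_b$ is a union of at most two intervals of the list. Its size is between $g_b-|X|-1$ and $g_b$. An interval of length $l$ contains between $(l-1)/2$ and $(l+1)/2$ even positions. Therefore

$$\frac{r_b}{8}\le\frac{g_b}{4}\le\frac{g_b-|X|-3}{2}\le|B\setminus T_b|\le\frac{g_b}{2}+1\le\frac{r_b}{2}+1.\tag{3}$$

Two distinct closed neighborhoods differ outside $C$ or inside $K$. Thus deleting $B$ creates no new twins, which proves item 1. The ends of an edge of $H[B]$ are twins in $G-X$ but not in $G$. The edge therefore has a witness in $X$, which proves item 2.

For item 3, let $Y$ be the set of vertices outside $C\cup X$ that are adjacent to $C$. Each of them is adjacent to all of $C$. None is a twin of a vertex in $C$, because it would then belong to $C$. Hence, for any $b\in C$,

$$|Y|\le r_b-g_b\le g_b\le|C|.$$

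Now pass from $H$ to the disjoint union of $H-B$ and $H[B]$. We bound the factor by which $1+\deg$ decreases at each vertex.

- For $b\in B$, the new degree is $|B\setminus T_b|\ge r_b/8$, so the factor is at most $8$.
- For $b\in C\setminus B$, the new value of $1+\deg$ is at least $r_b/2$ by (3). Since $r_b\ge6$, the factor is again at most $8$.
- A vertex of $Y$ has degree at least $|C|$ and loses at most $|C|/2$ neighbors, so the factor is at most $2$.
- A vertex of $X$ loses at most $|B|$ neighbors, so the factor is at most $1+|B|\le|C|$.

No other degree changes. Using $|X|\le\sqrt{|C|}$, $\ln|C|\le\sqrt{|C|}$ and (2), the total decrease of $\Psi$ is at most

$$|C|\ln8+|C|\ln2+|X|\ln|C|\le(\ln16+1)|C|\le16|B|.\qquad∎$$

### 4.4 Irreducible Graphs

A vertex whose neighbors have much smaller degree need not contribute its full degree to the lower bound. We account for this by defining

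$$w_v=\sum_{u\in N_H(v)}\frac1{r_u},\qquad\rho_v=\frac{r_v}{1+w_v},\qquad k_v=\left\lfloor\frac{\sqrt{\rho_v}}{4}\right\rfloor.$$

Each non-isolated vertex of $H$ contributes exactly $1$ to $\sum_vw_v$. As $1+r_v\le(1+\rho_v)(1+w_v)$, we get

$$\sum_v\ln(1+\rho_v)\ge\Psi(H)-\sum_vw_v\ge\Psi(H)-n.\tag{4}$$

**Lemma 14.** *Suppose that $G$ is not reducible and that $k=k_v\ge1$. Then there is a set $U\subseteq N_H(v)$ of size $k^2$ with the following property. For each $u\in U$ of the same color as $v$, one can choose a witness $x(u)$ of $uv$ so that no vertex is chosen more than $k$ times.*

*Proof.* Build $U$ and the choice of witnesses greedily, and suppose that the process gets stuck with $|U|<k^2$. Let $X$ be the set of vertices chosen exactly $k$ times. Then $|X|\le k-1$ and $v\notin X$. Every $u\in N_H(v)\setminus U$ has the color of $v$, and all witnesses of $uv$ lie in $X$.

Let $C$ be the twin class of $v$ in $G-X$. It contains every neighbor of $v$ outside $U\cup X$. Each $b\in C$ satisfies $N[b]\setminus X=N[v]\setminus X$, so all its neighbors outside $C$ lie in $U\cup X$. With $g_b=|C\setminus T_b|$, this gives

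$$r_b\le g_b+2k^2.\tag{5}$$

We claim that $g_b\ge\rho_v/2-2k^2$ for all $b\in C$. There are three cases.

- If $b\in T_v$, then $r_b=r_v\ge\rho_v$, and (5) gives the claim.
- If $b\notin T_v$ and $|T_b|\ge r_v/2$, then $T_b\subseteq N_H(v)$, and all vertices of $T_b$ have degree $r_b$ in $H$. Hence $w_v\ge r_v/(2r_b)$, so $r_b\ge\rho_v/2$. Again (5) gives the claim.
- If $|T_b|<r_v/2$, then $C\setminus T_b$ contains $N_H(v)\setminus(U\cup X\cup T_b)$. This set has at least $r_v/2-2k^2\ge\rho_v/2-2k^2$ elements.

Since $\rho_v\ge16k^2$, we obtain $g_b\ge6k^2$. It follows that $g_b\ge2|X|+6$ and $|C|\ge|X|^2$, and (5) gives $r_b\le2g_b$. Thus $G$ is reducible, a contradiction. ∎

**Lemma 15.** *If $G$ is not reducible, some level function satisfies $\Psi(H_\ell)\ge\Psi(H)-19n$.*

*Proof.* Choose the levels independently with $\Pr(\ell(v)=j)=2^{-j}$ for $j\ge1$. By (4), it suffices to prove, for each $v$,

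$$\mathbb E\ln(1+\deg_{H_\ell}v)\ge\ln(1+\rho_v)-18.\tag{6}$$

If $k_v=0$, then $\rho_v<16$ and (6) is trivial. Otherwise let $k=k_v$, and take $U$ and $x(\cdot)$ from Lemma 14. For each $u\in U$ whose color differs from that of $v$, let $x(u)$ be a new dummy vertex with its own independent level. Note that $x(u)\neq u$, and that $v$ is none of the vertices $u$, $x(u)$.

Condition on $\ell(v)=j$ and put $p=2^{-j}$. Any other vertex has level $j$ with probability $p$, and has level greater than $j$ with probability $p$. Let $Z_u$ be the indicator of the event that $\ell(u)=j$ and $\ell(x(u))>j$, and let $Z=\sum_{u\in U}Z_u$. Then

$$\deg_{H_\ell}v\ge Z,\qquad\mu:=\mathbb EZ=k^2p^2.$$

Consider distinct $u,u'\in U$. If $\{u,x(u)\}$ and $\{u',x(u')\}$ are disjoint, then $Z_u$ and $Z_{u'}$ are independent. If $u=x(u')$ or $u'=x(u)$, then $Z_uZ_{u'}=0$. In the remaining case $x(u)=x(u')$ and $\mathbb E[Z_uZ_{u'}]=p^3$. This case occurs for at most $k^3$ ordered pairs, so

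$$\operatorname{Var}Z\le k^2p^2+k^3p^3.$$

By Chebyshev's inequality,

$$\Pr(Z<\mu/2)\le\min\left\{1,\ \frac4{(kp)^2}+\frac4{kp}\right\}\le\sqrt{\frac8{kp}}.$$

We always have $\ln(1+Z)\ge0\ge\ln(\mu/2)-2\ln k$. Using $\ln k\le(2/e)\sqrt k$, we conclude that

$$\mathbb E[\ln(1+Z)\mid\ell(v)=j]\ \ge\ \ln\frac\mu2-2\ln k\sqrt{\frac8{kp}}\ \ge\ 2\ln k-(2j+1)\ln2-4.2\cdot2^{j/2}.$$

Now average over $j$. Since $\sum_jj2^{-j}=2$ and $\sum_j2^{-j/2}=1+\sqrt2$, we get $\mathbb E\ln(1+Z)\ge2\ln k-13.7$. Finally,

$$1+\rho_v\le1+16(k+1)^2\le65k^2$$

and $\ln65<4.2$. This proves (6). ∎

### 4.5 Proof of the Formula

*Proof of Theorem 5.* The upper bound is (1). We prove $\ln\#\mathrm{MEC}(G)\ge\Psi(H)-20n$ by induction on $n$. The case $n=0$ is trivial.

If $G$ is not reducible, Lemmas 6, 11 and 15 give

$$\ln\#\mathrm{MEC}(G)\ge\Psi(H_\ell)-n\ge\Psi(H)-20n.$$

Otherwise take $B$ from Lemma 13. By Lemmas 6 and 11 and the induction hypothesis,

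$$\begin{aligned}\ln\#\mathrm{MEC}(G)&\ge\Psi(H-B)-20(n-|B|)+\Psi(H[B])-|B|\\&\ge\Psi(H)-20(n-|B|)-17|B|\\&\ge\Psi(H)-20n.\qquad∎\end{aligned}$$

We have not optimized the constant $20$. It cannot be replaced by a number below $1$, because the complement of a perfect matching has $\Phi=(n-1)^n$ and at most $n!$ classes. For triangle-free skeletons, a simpler argument gives a much better constant (Section 8.2).

**Proposition 16.** *If $G$ is triangle-free, then $\#\mathrm{MEC}(G)\ge4^{-n}\Phi(G)$.*

## 5 Hardness of Counting and Uniform Sampling

From now on, graphs have one color. Reversing all edges preserves acyclicity but not Markov equivalence. We exploit this asymmetry with a gadget that has more classes when an edge points one way than when it points the other. Many copies of the gadget then amplify this preference, in the manner of Jerrum, Valiant and Vazirani (1986).

Let $F$ be a *base graph* on $N$ vertices, and let $A$ be a set of $m$ ordered pairs $(p,q)$ with $pq\in E(F)$. For integers $k\ge1$ and $L\ge2$, construct $G$ from $F$ as follows.

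- For each $(p,q)\in A$, add $k$ *gadgets*. Each consists of two new vertices $u,v$ and the edges $vp$, $vq$, $vu$, $uq$.
- Attach $L$ new leaves to each base vertex.

If $F$ is complete, then $G$ is chordal: the leaves, the vertices $u$ and the vertices $v$ can be removed in this order as simplicial vertices.

For an acyclic orientation $D$ of $F$, let $\operatorname{back}(D)$ count the pairs $(p,q)\in A$ with $q\to p$ in $D$. Put

$$W(D)=8^{km}(7/8)^{k\operatorname{back}(D)}.$$

**Lemma 17.** *The acyclic orientations of $G$ that extend $D$ belong to at most $2^{LN}W(D)$ classes. Moreover,*

$$(2^L-L-1)^N\sum_DW(D)\ \le\ \#\mathrm{MEC}(G)\ \le\ 2^{LN}\sum_DW(D).$$

*Proof.* If we add $v$ before $u$ in each gadget, every new vertex is attached to a clique. Such an addition preserves acyclicity exactly when the parents of the new vertex form an initial segment of that clique. Hence, given $D$, the gadgets and the leaves can be oriented independently.

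Consider one gadget, and let $P_u$ and $P_v$ be the sets of parents of $u$ and $v$ in the base. Then $P_u$ is $\emptyset$ or $\{q\}$, and $P_v$ is one of the three initial segments of $\{p,q\}$. In three of the six combinations, $q$ belongs to exactly one of $P_u,P_v$, and acyclicity forces the direction of $uv$. In the other three, both directions are possible:

| Base edge | Pairs $(P_u,P_v)$ that leave $uv$ free |
|---|---|
| $p\to q$ | $(\emptyset,\emptyset)$, $(\emptyset,\{p\})$, $(\{q\},\{p,q\})$ |
| $q\to p$ | $(\emptyset,\emptyset)$, $(\{q\},\{q\})$, $(\{q\},\{p,q\})$ |

If $P_u=P_v$, reversing $uv$ changes no v-structure; it is a covered edge in the sense of Chickering (1995). We regard the two orientations as one *type*, and every other orientation as a type of its own. The nine orientations of the gadget thus form eight types if $p\to q$ and seven types if $q\to p$. The class is determined by $D$, the types and the directions of the leaf edges. This proves both upper bounds.

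For the lower bound, consider the orientations in which every base vertex has at least two of its leaves as parents. The v-structures reveal these sets of leaves. By Lemma 10, they then reveal the direction of every edge at a base vertex, and hence $D$ and all pairs $(P_u,P_v)$. If $uv$ is free and $P_u\neq P_v$, the table shows that $p\in P_v$. Since $p$ is a witness of $uv$, the direction of $uv$ is revealed as well. So different choices of $D$, types and leaf sets give different classes. ∎

We now prove the approximation hardness in Theorem 2, together with Theorem 3. Exact counting is treated in Section 8.3.

We use the gap hardness of vertex cover (Alimonti and Kann, 2000; Chlebík and Chlebíková, 2006). There is a rational $\gamma>0$ for which the following task is NP-hard: given a graph $\Gamma$ of maximum degree at most three on $s$ vertices and an integer $t$, distinguish $\tau\le t$ from $\tau>t+2\gamma s$. Here $\tau$ is the vertex cover number of $\Gamma$.

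*Proof of Theorem 2, approximation.* Following Karp (1972), create vertices $i^-,i^+$ for every vertex $i$ of $\Gamma$. Let $A$ contain $(i^-,i^+)$ for every $i$, and both $(i^+,j^-)$ and $(j^+,i^-)$ for every edge $ij$. Then $N=2s$ and $m\le2N$.

The minimum feedback arc set of $A$ has size $\tau$. Indeed, the arcs $(i^-,i^+)$ with $i$ in a vertex cover meet all cycles. Conversely, any feedback arc $(i^+,j^-)$ can be replaced by $(j^-,j^+)$. The resulting set meets the four-cycle belonging to each edge of $\Gamma$, so it gives a vertex cover.

Let $F$ be either the underlying graph of $A$, which has maximum degree at most four, or the complete graph on the same vertices. In both cases $\min_D\operatorname{back}(D)=\tau$. Let $\Delta$ be the maximum degree of $F$, and choose

$$\varepsilon=\gamma/200,\qquad L=2,\qquad k=\lceil\varepsilon^{-1}\ln(4\Delta+4)\rceil.$$

For the first choice of $F$, the number $k$ is bounded by a constant, and $G$ has maximum degree at most $8k+6$. For the second, $k=O(\log N)$ and $G$ is chordal. In both cases $G$ has $n=3N+2km\le7kN$ vertices.

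By Lemma 6, $4^N\#\mathrm{AO}(F)\le e^{\varepsilon kN}$. With $W^*=8^{km}(7/8)^{k\tau}$, Lemma 17 therefore gives

$$W^*\le\#\mathrm{MEC}(G)\le e^{\varepsilon kN}W^*.\tag{7}$$

An approximation within a factor $e^{\varepsilon n}$ determines $\ln W^*$ up to an additive error of $8\varepsilon kN$. It thus determines $\tau$ up to an error of

$$\frac{8\varepsilon N}{\ln(8/7)}<60\varepsilon N<\frac{\gamma N}{2},$$

which solves the gap problem. ∎

*Proof of Theorem 3.* Use the same graphs. Call a class *bad* if it contains a DAG whose base orientation $D$ has $\operatorname{back}(D)\ge\tau+\gamma N$. By Lemma 17 and (7), the fraction of bad classes is at most

$$e^{\varepsilon kN}(7/8)^{k\gamma N}\le e^{-25\varepsilon kN}<1/6.$$

A sampler within total variation distance $1/2$ of uniform therefore returns a class that is not bad with probability at least $1/3$.

Take any DAG in the returned class. If the class is given by its essential graph, such a DAG can be found in polynomial time. Accept exactly when its base orientation satisfies $\operatorname{back}(D)\le t+\gamma N$. This test accepts with probability at least $1/3$ if $\tau\le t$, and never if $\tau>t+\gamma N$. Hence NP = RP. ∎

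## 6 Complexity of Counting Under a Superstructure

Background knowledge often excludes some adjacencies without asserting the others. The graph $G$ is then a *superstructure*, and the relevant number is

$$\#\mathrm{MEC}_{\subseteq}(G)=\sum_{G'}\#\mathrm{MEC}(G'),$$

where $G'$ ranges over the spanning subgraphs of $G$. The best approximation factor is again $e^{\Theta(n)}$, but twins no longer matter.

**Theorem 18.** *Every graph satisfies*

$$e^{-22n}\le\frac{\#\mathrm{MEC}_{\subseteq}(G)}{2^{|E|}\prod_v(1+d_v)}\le1.$$

*There are constants $\varepsilon'>0$ and $d'$ such that, on graphs of maximum degree at most $d'$, approximating $\#\mathrm{MEC}_{\subseteq}$ within a factor $e^{\varepsilon'n}$ is NP-hard. On these graphs, sampling the classes within total variation distance $1/2$ of uniform is impossible in polynomial time unless NP = RP.*

*Proof.* The upper bound follows from Theorem 1. For the lower bound, let $G'$ be a uniformly random spanning subgraph. Let $s_v$ be the degree of $v$ in $G'$, and let $r'_v$ be its degree in $H(G')$.

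Given the neighbors of $v$, each is a twin of $v$ with probability at most $2^{1-s_v}$, because it must be adjacent to all the others. Hence

$$\mathbb E[\ln(1+r'_v)\mid s_v]\ge(1-s_v2^{1-s_v})\ln(1+s_v)\ge\ln(1+s_v)-\ln3.$$

The binomial variable $s_v$ satisfies $\mathbb E[1/(1+s_v)]\le2/(1+d_v)$. By Jensen's inequality, $\mathbb E\ln(1+s_v)\ge\ln(1+d_v)-\ln2$. Theorem 1 now gives

$$\ln\mathbb E\,\#\mathrm{MEC}(G')\ge\mathbb E\ln\#\mathrm{MEC}(G')\ge\sum_v\ln(1+d_v)-(20+\ln6)n,$$

which proves the lower bound.

For hardness, use the bounded-degree construction of Section 5 with $L=2$. Each of the four edges of a gadget may now be absent or directed. Call such a state *admissible* for an acyclic orientation $D$ of $F$ if it is acyclic together with the edge of $D$ between $p$ and $q$. If $p\to q$, there are $24$ admissible states without the edge $uv$, $20$ with $u\to v$, and $22$ with $v\to u$. This makes $66$ in total, and by reversal there are also $66$ if $q\to p$.

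As before, we identify two states if they differ only in the direction of $uv$ and have $P_u=P_v$. There are eight such pairs with $P_u=P_v=\emptyset$. For $P_u=P_v=\{q\}$, there is one pair in which $vp$ is absent. There is one more with $v\to p$, which is admissible only if $q\to p$. This leaves $57$ types if $p\to q$ and $56$ types otherwise.

Put $W'=57^{km}(56/57)^{k\tau}$. We claim that

$$W'\le\#\mathrm{MEC}_{\subseteq}(G)\le144^N\,W'.\tag{8}$$

For the upper bound, a topological ordering of any DAG within $G$ represents an orientation $D$ of $F$ for which all gadget states are admissible. There are at most $4^N$ choices of $D$, at most $4^N$ choices of the base edges that are present, and $9^N$ states of the leaf edges. Together with the gadget types, these choices determine the class.

For the lower bound, fix an optimal $D$, keep all base edges, and direct all leaf edges into the base. Any choice of admissible states gives a DAG, because a shortest directed cycle is chordless and so cannot cross a separating clique $\{p,q\}$.

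Two equivalent DAGs of this kind have the same skeleton and, by Lemma 10, agree on all edges at base vertices. Suppose that $uv$ is present and $P_u\ne P_v$, and take a base vertex that lies in exactly one of these two sets. Either it is a witness of $uv$ and Lemma 10 applies, or it lies on a directed path of length two between $u$ and $v$. In both cases the DAGs agree on $uv$. So different choices of types give different classes, proving (8).

Finally, take $\varepsilon'=\gamma/2000$ and $k=\lceil(\ln144)/\varepsilon'\rceil$. Since $\ln(57/56)>0.017$, an approximation within $e^{\varepsilon'n}$ determines $\tau$ up to $8\varepsilon'N/0.017<\gamma N/2$. For sampling, read $D$ from a topological ordering of a DAG in the sampled class. By the count used for (8), the fraction of classes that can yield $\operatorname{back}(D)\ge\tau+\gamma N$ is at most $144^N(56/57)^{k\gamma N}<1/6$. Both claims follow as in Section 5. ∎

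## 7 Conclusion

Up to a constant factor per vertex, the number of Markov equivalence classes on a skeleton is determined by its degrees and its twin classes. An error of this order is unavoidable for polynomial-time algorithms unless P = NP. The efficient counting and sampling available *within* a class therefore has no general analogue *across* classes, even on chordal skeletons.

Our constants are far apart, and $e^{20}$ is too large for Theorem 1 to give useful numerical lower bounds on small graphs. We leave the optimal constant open. Our gadget also relies on triangles. We do not know whether triangle-free skeletons admit a fully polynomial randomized approximation scheme.

## 8 Missing Proofs

### 8.1 Proof of Lemma 6

Suppose that two distinct orientations have the same in-degrees. In either of them, the edges on which they differ form a nonempty digraph with equal in- and out-degrees, which contains a directed cycle. An acyclic orientation is therefore determined by its in-degrees. This gives the upper bound.

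For the lower bound, add the vertices in some order, and let $b_v$ count the neighbors added before $v$. Inserting $v$ into a topological ordering of the current DAG produces at least $1+b_v$ different extensions. Hence $\#\mathrm{AO}(F)\ge\prod_v(1+b_v)$ for every order. In a uniformly random order, $b_v$ is uniform on $\{0,\dots,d\}$, where $d=\deg_Fv$. Thus

$$\mathbb E\ln(1+b_v)=\frac{\ln((d+1)!)}{d+1}\ge\ln(d+1)-1.$$

Summing over $v$ completes the proof. ∎

### 8.2 Proof of Proposition 16

Add the vertices as in the preceding proof, and fix one representing ordering for each current class. The $b_v$ earlier neighbors of $v$ are pairwise nonadjacent. Inserting $v$ directly after the $j$-th of them creates exactly $\binom j2$ v-structures centered at $v$, and these numbers differ for $j=1,\dots,b_v$. Hence $\#\mathrm{MEC}(G)\ge\prod_v\max\{1,b_v\}$.

In a uniformly random order,

$$\mathbb E\ln\max\{1,b_v\}=\frac{\ln((d_v+1)!)-\ln(d_v+1)}{d_v+1}\ge\ln(d_v+1)-1-\frac1e.$$

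The claim follows from $1+1/e<\ln4$ and $d_v\ge r_v$. ∎

### 8.3 Proof of Theorem 2, Exact Counting

Each class has a unique essential graph, and essential graphs can be recognized in polynomial time by the characterization of Andersson, Madigan and Perlman (1997). So the problem belongs to #P.

Counting the topological orderings of a DAG is #P-hard (Brightwell and Winkler, 1991). Like Wienöbst et al. (2023) in their treatment of background knowledge, we encode these orderings as orientations of a clique. Here the gadgets take the place of prescribed edge directions.

Let $A$ be the arc set of a DAG on $N$ vertices, and let $z$ be its number of topological orderings. Apply the construction of Section 5 with $F$ complete, so that $G$ is chordal. Exactly $z$ orientations $D$ have $\operatorname{back}(D)=0$. Choose $k$ and $L$, both polynomial in $N$, such that

$$N!\,(7/8)^k\le\tfrac14\qquad\text{and}\qquad N!\,N(L+1)2^{-L}\le\tfrac14.$$

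By Lemma 17 and Bernoulli's inequality,

$$z-\frac14\le\frac{\#\mathrm{MEC}(G)}{2^{LN}8^{km}}\le z+\frac14.$$

Rounding recovers $z$. ∎

## References

P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 237:123–134, 2000.

S. A. Andersson, D. Madigan, and M. D. Perlman. A characterization of Markov equivalence classes for acyclic digraphs. *Annals of Statistics*, 25:505–541, 1997.

J. A. Bondy. Induced subsets. *Journal of Combinatorial Theory, Series B*, 12:201–202, 1972.

G. Brightwell and P. Winkler. Counting linear extensions is #P-complete. In *STOC*, pages 175–181, 1991.

D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. In *UAI*, pages 87–98, 1995.

M. Chlebík and J. Chlebíková. Complexity of approximating bounded variants of optimization problems. *Theoretical Computer Science*, 354:320–338, 2006.

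S. B. Gillispie and M. D. Perlman. The size distribution for Markov equivalence classes of acyclic digraph models. *Artificial Intelligence*, 141:137–155, 2002.

W. Goddard, C. Kenyon, V. King, and L. J. Schulman. Optimal randomized algorithms for local sorting and set-maxima. *SIAM Journal on Computing*, 22:272–283, 1993.

A. Hauser and P. Bühlmann. Characterization and greedy learning of interventional Markov equivalence classes of directed acyclic graphs. *Journal of Machine Learning Research*, 13:2409–2464, 2012.

M. Jerrum, L. G. Valiant, and V. V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science*, 43:169–188, 1986.

N. Kahale and L. J. Schulman. Bounds on the chromatic polynomial and on the number of acyclic orientations of a graph. *Combinatorica*, 16:383–397, 1996.

R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103, 1972.

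U. Manber and M. Tompa. The effect of number of Hamiltonian paths on the complexity of a vertex-coloring problem. *SIAM Journal on Computing*, 13:109–115, 1984.

Preprint. An FPRAS for counting no-broken-circuit bases via weighted flags. arXiv:2612.26431, 2026a.

Preprint. An FPRAS for no-broken-circuit bases of matroids. arXiv:2612.28979, 2026b.

A. Radhakrishnan, L. Solus, and C. Uhler. Counting Markov equivalence classes by number of immoralities. In *UAI*, 2017. arXiv:1611.07493.

A. Radhakrishnan, L. Solus, and C. Uhler. Counting Markov equivalence classes for DAG models on trees. *Discrete Applied Mathematics*, 244:170–185, 2018.

V. S. Sharma. A fixed-parameter tractable algorithm for counting Markov equivalence classes with the same skeleton. In *AAAI*, 2024a. arXiv:2310.04218.

V. S. Sharma. Faster fixed parameter tractable algorithms for counting Markov equivalence classes with special skeletons. arXiv:2312.17626, 2024b.

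T. Verma and J. Pearl. Equivalence and synthesis of causal models. In *UAI*, pages 255–270, 1990.

M. Wienöbst, M. Bannach, and M. Liśkiewicz. Polynomial-time algorithms for counting and sampling Markov equivalent DAGs with applications. *Journal of Machine Learning Research*, 24, 2023. arXiv:2205.02654.
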